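# The Minimax Regret of Portfolio Selection with Sector Exposure Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online portfolio selection when a fixed polyhedral convex penalty is added to each day's logarithmic loss. For a fixed number $n$ of assets, any such penalty, and any spanning set of admissible market vectors, we prove that the minimax regret is $(\kappa/2+o(1))\log T$, and we identify $\kappa$. It is the supremum, over market distributions, of the number of free directions at the optimal portfolio minus $S^2/(1+S^2)$, where $S$ is the best Sharpe ratio left in those directions. For the penalty $\lambda\times{}$(largest sector weight) with $k$ disjoint sectors, we compute $\kappa$ in closed form, for unrestricted and for bounded relative prices. With unrestricted prices, $\kappa$ keeps Cover's value $n-1$ for $\lambda<1$, drops by $1/(2k)$ at $\lambda=1$, decreases through non-integer values until $\lambda=k$, and equals $n-k$ from there on.

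## 1 Introduction

In online portfolio selection [Cover, 1991], competing with the best fixed allocation over $n$ assets costs $\frac{n-1}{2}\log T+O(1)$ in the worst case [Ordentlich and Cover, 1998]. Each free parameter contributes $\frac12\log T$. To control risk, Uziel and El-Yaniv [2016] charge both the player and the comparator a daily penalty of $\lambda$ times their largest sector weight. They state an $O(\log T)$ regret bound for this game under bounded gradients.

We ask what the penalty does to the cost of learning. On one hand, it destroys exp-concavity, on which Cover's argument rests. On the other, it pulls the comparator towards balanced allocations, so there may be less to learn.

We answer the question to leading order. For $k\ge2$ disjoint sectors and unrestricted relative prices, the minimax regret is $(\kappa/2+o(1))\log T$, where

$$
\kappa=\begin{cases}
n-1, & 0<\lambda<1,\\[2pt]
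n-1-\dfrac{(k-1)\lambda^2}{k\,(k+(k-2)\lambda)}, & 1\le\lambda<k,\\[8pt]
n-k, & \lambda\ge k .
\end{cases}\tag{1}
$$

Thus $\kappa$ is discontinuous in $\lambda$ and is not a count of parameters. Formula (1) follows from a theorem that covers every polyhedral penalty, including sector penalties with overlapping groups.

### 1.1 Regularized Online Portfolio Selection

Let $\Delta$ be the probability simplex in $\mathbb R^n$, $n\ge2$. A *market* is a set $\mathcal X\subseteq\mathbb R^n_{\ge0}\setminus\{0\}$ that spans $\mathbb R^n$. A *polyhedral penalty* is a function
$$r(w)=\max_{a\in\mathcal A}\langle a,w\rangle,\qquad \mathcal A\subset\mathbb R^n\text{ finite}.$$
On day $t$ the player picks $w_t\in\Delta$, sees relative prices $x_t\in\mathcal X$, and pays $\ell_t(w_t)$, where
$$\ell_t(w)=-\log\langle x_t,w\rangle+r(w).$$
With $L_t=\sum_{j\le t}\ell_j$, the regret is $\sum_{t\le T}\ell_t(w_t)-\min_\Delta L_T$. The *minimax regret* $V_T(r,\mathcal X)$ is the infimum over strategies of the worst-case regret.

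Given a partition of the assets into nonempty sectors $G_1,\dots,G_k$, the *sector penalty* is the $\ell_\infty/\ell_1$ group norm
$$r_\lambda(w)=\lambda\max_j w(G_j),\qquad w(G)=\sum_{i\in G}w_i .$$
We study it on the markets
$$\mathcal X_b=\{x\ge0,\ x\neq0:\ b\max_ix_i\le(1+b)\min_ix_i\},\qquad b\ge0 .$$
The market $\mathcal X_0$ is unrestricted. For $b>0$, any two relative prices on the same day differ by a factor of at most $1+1/b$, so gradients are bounded.

In the ensemble setting of Uziel and El-Yaniv, the $n=kd$ assets are $d$ base algorithms run inside each of $k$ sectors, and $x_t$ lists their returns. Our upper bound holds for any base algorithms. Our lower bound is a worst case over them; it applies, for instance, when the $kd$ copies hold distinct single stocks.

### 1.2 The Sharpe Ratio Left by the Penalty

A *cell* $F$ is a nonempty set consisting of all portfolios with a given support $N$ and a given set $I\subseteq\mathcal A$ of maximizers in the definition of $r$. Its space of *free directions* is
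$$E=\Big\{h:\ \sum_ih_i=0,\quad h_i=0\ (i\notin N),\quad \langle a-a',h\rangle=0\ (a,a'\in I)\Big\}.$$
Fix $a\in I$, so that $r=\langle a,\cdot\rangle$ on $F$. The *slacks* of $F$ are the linear functions $w_i$ for $i\in N$ and $\langle a-a',w\rangle$ for $a'\notin I$. The cell is the part of a translate of $E$ where all slacks are positive, so $\dim F=\dim E$.

Gradients and Hessians on a cell are always taken along $E$. For a positive definite form $A$ on $E$ we write $A[h]$ for its value at $h$, and $\|g\|^2_{A^{-1}}=\max_{h\in E\setminus\{0\}}\langle g,h\rangle^2/A[h]$.

For a finitely supported distribution $P$ on $\mathcal X$, let $\ell_P(w)=\mathbb E_P[-\log\langle x,w\rangle]+r(w)$. We call $P$ a *law* if its support spans $\mathbb R^n$. In that case $\ell_P$ is strictly convex where finite, so it has a unique minimizer $u_P$. Let $F_P$ be the cell of $u_P$.

A free direction $h$ of $F_P$ is a zero-cost trade. Its return, relative to the optimal portfolio, is
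$$Y_h=\langle x,h\rangle/\langle x,u_P\rangle .$$
For $h\ne0$ this variable is not constant, since otherwise $h$ would be a multiple of $u_P$. Define the *residual Sharpe ratio*
$$S_P=\max_{h\in E\setminus\{0\}}\frac{\mathbb E_PY_h}{\sqrt{\operatorname{Var}_PY_h}},$$
with $S_P=0$ if $E=\{0\}$, and put
$$\sigma_P=\frac{S_P^2}{1+S_P^2},\qquad \kappa_P=\dim F_P-\sigma_P,\qquad \kappa(r,\mathcal X)=\sup_{\text{laws }P}\kappa_P .\tag{2}$$

The gradient of $\ell_P$ vanishes at $u_P$, and its Hessian there is $C_P[h]=\mathbb E_PY_h^2$. Hence
$$\mathbb E_PY_h=\langle a,h\rangle,\qquad \sigma_P=\|a\|^2_{C_P^{-1}} .\tag{3}$$
Without a penalty every free trade has mean zero, and $\kappa_P$ is an integer. With a penalty the optimal investor may decline trades of positive mean, and then $\sigma_P>0$.

Throughout, $m=\max_P\dim F_P$. Since $0\le\sigma_P<1$, we have $m-1<\kappa\le m$.

### 1.3 Related Work and Contributions

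Without a penalty, the minimax regret on $\mathcal X_0$ was found by Ordentlich and Cover [1998]. Later work attains the order $n\log T$ at much lower computational cost [Jézéquel et al., 2022; Jouanne et al., 2026].

Johnson and Banerjee [2015] used the group norm as a diversification constraint and obtained $O(\sqrt T)$ regret. The closest work to ours is that of Uziel and El-Yaniv [2016], who turned the constraint into a penalty and combined composite mirror descent [Duchi et al., 2010] with Newton steps [Hazan et al., 2007]. For $\alpha$-exp-concave losses with bounded gradients and a fixed convex regularizer, $O(\frac n\alpha\log T)$ regret is now standard. Zhang et al. [2024] survey these results and give universal and data-dependent versions. These bounds do not identify the leading constant or its dependence on the regularizer, and we know of no earlier determination of that constant for the sector penalty.

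Several of our tools are borrowed.

- Letting the player see the known regularizer one round ahead is standard [Mohri and Yang, 2016; Joulani et al., 2017]. Zhang et al. [2024] use it to aggregate experts with composite losses. We apply it to the aggregating algorithm of Vovk [1990].
- Mixing over restart times follows Hazan and Seshadhri [2009]. Paying for restarts with negative regret appears in Luo et al. [2018] and Zimmert et al. [2022].
- The lower bound uses an exchangeable adversary, as in Vovk [2001], and the Jensen-gap view of regret of Abernethy et al. [2009].
- The quantity $\kappa_P$ is the trace of the inverse Hessian times the gradient covariance, familiar from model selection [Takeuchi, 1976].

Our main contribution is to show that this statistical quantity also bounds the regret on *every* sequence (Theorem 1). A local expansion does not suffice for this, because the empirical optimum can cross cells and approach the boundary of the simplex, and the Hessian can degenerate. Our second contribution is the evaluation of $\kappa$ for the sector penalty (Theorem 2).

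## 2 Tilted Ensemble Procedure

In this section and in the upper bound, constants in $O(\cdot)$ depend only on $n$ and $r$. The horizon $T$ is known and exceeds a threshold depending only on $n$ and $r$. We set $\epsilon=1/\log T$.

> **Algorithm 1: Tilted aggregation**
>
> Input: finitely many strategies $e$ with positive prior weights $\pi_e$ summing to 1. At least one of them always plays strictly positive portfolios.
>
> For $t=1,\dots,T$:
> 1. Receive the proposals $w_t^e\in\Delta$.
> 2. Form the distribution $q_t(e)\propto\pi_e\exp\big(-\sum_{j<t}\ell_j(w_j^e)-r(w_t^e)\big)$.
> 3. Play $w_t=\sum_eq_t(e)\,w_t^e$.

The *tilted ensemble procedure* (TEP) runs Algorithm 1 over the following two families. Each family receives prior mass $1/2$, spread uniformly.

**Restart strategies.** The *grid strategy* is Algorithm 1, with uniform prior, over the constant portfolios whose coordinates are positive multiples of $1/(nT)$. For each $1\le t\le T$, one restart strategy runs the grid strategy on days $1,\dots,t$ and a fresh copy afterwards.

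**Local strategies.** For each cell $F$ fix $c_F\in F$, and let $F^{(T)}=(1-\frac1T)F+\frac1Tc_F$. Classify the points $w\in F^{(T)}$ by the integers $\lfloor\epsilon^{-2}\log\psi(w)\rfloor$, where $\psi$ ranges over the slacks. Choose one *center* $y$ in each nonempty class. On $F^{(T)}$ every slack lies between $\Omega(1/T)$ and $O(1)$, so there are $(\log T)^{O(1)}$ centers.

For a center $y$ define
$$A_0[h]=\epsilon^{-4}\sum_\psi\frac{\psi(h)^2}{\psi(y)^2},\qquad Q=\{y+h:\ h\in E,\ A_0[h]\le\epsilon^{-2}\}.$$
On $Q$ we have $|\psi(w)/\psi(y)-1|\le\epsilon$ for every slack, so $Q\subset F$. If $u$ is in the class of $y$, then $|\psi(u)/\psi(y)-1|\le2\epsilon^2$, and therefore
$$A_0[u-y]=O(1),\qquad u\in Q .\tag{4}$$
The local strategy with center $y$ plays
$$w_t\in\arg\min_{w\in Q}\{\Phi_{t-1}(w)+r(w)\},\qquad \Phi_t(w)=\tfrac12A_0[w-y]+L_t(w).$$
If this objective is identically infinite, it plays $y$.

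Note that TEP does not use $\mathcal X$.

### 2.1 Regret Analysis

We use one known lemma.

**Lemma 1** [Hazan et al., 2007]. *If $A_0\succ0$ and $A_t=A_{t-1}+v_tv_t^{\top}$, then $\sum_{t=1}^T\|v_t\|^2_{A_t^{-1}}\le\log(\det A_T/\det A_0)$.*

The next lemma shows that aggregation costs no more than it does without a penalty.

**Lemma 2.** *Algorithm 1 satisfies $\sum_t\ell_t(w_t)\le\sum_t\ell_t(w_t^e)+\log(1/\pi_e)$ for every $e$.*

*Proof.* Let $M_t=\sum_e\pi_e\exp(-\sum_{j\le t}\ell_j(w_j^e))$, and let $M_t'$ be the normalizer of $q_t$. Then $M_t/M_t'=\langle x_t,w_t\rangle$. By convexity of $\exp(r)$,
$$M_{t-1}/M_t'=\sum_eq_t(e)\exp(r(w_t^e))\ge\exp(r(w_t)).$$
Hence $M_t/M_{t-1}\le\exp(-\ell_t(w_t))$. Multiply over $t$, use $M_0=1$, and bound $M_T$ below by its $e$-th term. ∎

We will twice use the fact that, for $u,c\in\Delta$,
$$\ell_t\big((1-\tfrac1T)u+\tfrac1Tc\big)\le\ell_t(u)+O(1/T).\tag{5}$$

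The restart strategies let us assume that the comparator is nearly optimal on every prefix.

**Lemma 3.** *There is $\Gamma=O(\log T)$ such that, for every sequence and every $u\in\Delta$, either the total loss of TEP is at most $L_T(u)$, or*
$$L_t(u)\le\min_\Delta L_t+\Gamma\qquad\text{for all }t\le T.\tag{6}$$

*Proof.* For any portfolio $z$, the integers $\lfloor n(T-1)z_i\rfloor+1$ sum to at most $nT$. So some grid point dominates $(1-\frac1T)z$, and thus has the form $(1-\frac1T)z+\frac1Tc$ with $c\in\Delta$. By (5) and Lemma 2, the grid strategy has regret at most $R=n\log(nT)+O(1)$ on any sequence of length at most $T$.

We may assume $L_T(u)<\infty$. Comparing TEP with the strategy that restarts after day $t$ bounds its loss by
$$\min_\Delta L_t+L_T(u)-L_t(u)+2R+\log(2T).$$
Take $\Gamma=2R+\log(2T)$. ∎

A local strategy optimizes within one cell, whereas $\kappa$ is defined through global optima. The following lemma connects the two.

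**Lemma 4.** *Let $P_0$ be a law with support $Z$ whose cell $F$ has dimension $m\ge1$.*

*(i) We have $u_P\in F$ for all distributions $P$ on $Z$ close enough to $P_0$.*

*(ii) Let $P$ be any distribution on $Z$. Suppose the gradient of $\ell_P$ vanishes at $z\in F$ and its Hessian $C$ at $z$ is positive definite. Then $\|a\|^2_{C^{-1}}\ge m-\kappa$.*

*Proof.* (i) Among laws with support $Z$, the map $P\mapsto u_P$ is continuous, by lower semicontinuity of the loss and uniqueness of the minimizer. For $P$ near $P_0$, the support of $u_P$ therefore contains that of $u_{P_0}$, and its maximizers are among those of $u_{P_0}$. So the space $E'$ of free directions at $u_P$ contains both $E$ and $u_P-u_{P_0}$. Maximality of $m$ gives $E'=E$. Since $F$ is open in $u_{P_0}+E$, we get $u_P\in F$.

(ii) We have $\langle x,w\rangle>0$ for all $x\in Z$ and $w\in F$, because this holds at $u_{P_0}$ and depends only on the support of $w$. Let $\mathcal K$ be the set of pairs $(w,\gamma)\in F\times\mathbb R^Z_{\ge0}$ for which $g=\sum_x\gamma_xx$ satisfies
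$$g-a\perp E,\qquad\langle g,w\rangle=1 .$$
Through $P(x)=\gamma_x\langle x,w\rangle$, these correspond exactly to the pairs $(w,P)$ in which $P$ is a distribution on $Z$ and the gradient of $\ell_P$ vanishes at $w$.

Under the first condition, $\langle g,w\rangle=\langle a,w\rangle+\langle g-a,u_{P_0}\rangle$, which is affine in $(w,\gamma)$. Hence $\mathcal K$ is convex. Its subset $\mathcal K^+$ where all $\gamma_x>0$ is convex and contains the pair given by $P_0$. So $\mathcal K^+$ is connected and dense in $\mathcal K$.

On $\mathcal K^+$, $P$ is a law and $w$ is the unique minimizer of $\ell_P$ on $F$. The conditions $u_P\in F$ and $u_P=w$ are therefore equivalent there. The first is open by (i), the second is closed by continuity, and both hold at $P_0$. So they hold on all of $\mathcal K^+$, where (2) and (3) give $\|a\|^2_{C^{-1}}=\sigma_P\ge m-\kappa$. By continuity, the inequality extends to every point of $\mathcal K$ with $C\succ0$. ∎

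We now bound the regret of a local strategy. The idea is that the penalty produces a negative term, which cancels a fraction $\sigma$ of the cost of the least curved direction.

**Lemma 5.** *Let $F$ be a cell of dimension $p\ge1$, and let $u\in F^{(T)}$ satisfy (6). Let $\sigma\in[0,1]$. Suppose that $\|a\|^2_{C^{-1}}\ge\sigma$ whenever $P$ is a distribution on $\{x_1,\dots,x_T\}$ and $\ell_P$ has zero gradient and Hessian $C\succ0$ at a point of $F$. Then the local strategy whose center $y$ represents the class of $u$ satisfies*
$$\sum_{t=1}^T\ell_t(w_t)\le L_T(u)+\frac{p-\sigma}{2}\log T+O(1).$$

*Proof.* By (6), $L_T(u)$ is finite, so $\langle x_t,y\rangle>0$ for all $t$. Put
$$v_t=\frac{x_t}{\langle x_t,y\rangle},\qquad B_t[h]=\sum_{j\le t}\langle v_j,h\rangle^2,\qquad A_t=A_0+B_t .$$
On $Q$ we have $\langle x_t,w\rangle/\langle x_t,y\rangle\in[1-\epsilon,1+\epsilon]$. So throughout $Q$ the Hessians of $L_t$ and $\Phi_t$ are within a factor $1+O(\epsilon)$ of $B_t$ and $A_t$ respectively.

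*Step 1: the constraint $Q$ is inactive.* Let $z_t$ minimize $\Phi_t$ on $Q$. Comparing with $u$, and using (4) and (6),
$$\tfrac12A_0[z_t-y]\le\tfrac12A_0[u-y]+\Gamma=O(\log T).$$
Since $r$ is bounded on $\Delta$, the same comparison gives $A_0[w_t-y]=O(\log T)$. Both quantities are below $\epsilon^{-2}=\log^2T$, so $z_t$ and $w_t$ lie in the relative interior of $Q$. Consequently
$$\nabla\Phi_t(z_t)=0,\qquad\nabla\Phi_{t-1}(w_t)=-a,\qquad\nabla\Phi_t(w_t)=-\frac{x_t}{\langle x_t,w_t\rangle}.\tag{7}$$

*Step 2: a bound with a negative term.* For $w\in Q$ we have $\nabla\Phi_t(w)=\bar A\,(w-z_t)$, where $\bar A$ is the average Hessian on the segment from $z_t$ to $w$. Together with Taylor's formula, this shows that both $\|\nabla\Phi_t(w)\|^2_{A_t^{-1}}$ and $2(\Phi_t(w)-\Phi_t(z_t))$ equal $(1+O(\epsilon))A_t[w-z_t]$.

Apply this to both terms of $\ell_t(w_t)=\Phi_t(w_t)-\Phi_{t-1}(w_t)$. By (7),
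$$\ell_t(w_t)=\Phi_t(z_t)-\Phi_{t-1}(z_{t-1})+\frac{1+O(\epsilon)}2\|v_t\|^2_{A_t^{-1}}-\frac{1+O(\epsilon)}2\|a\|^2_{A_{t-1}^{-1}} .$$
Now $\Phi_0(z_0)=0$ and $\Phi_T(z_T)\le\Phi_T(u)=L_T(u)+O(1)$. Summing and using Lemma 1,
$$\sum_t\ell_t(w_t)-L_T(u)\le\frac{1+O(\epsilon)}2\log\frac{\det A_T}{\det A_0}-\frac{1-O(\epsilon)}2\sum_{t=0}^{T-1}\|a\|^2_{A_t^{-1}}+O(1).\tag{8}$$

For $h\in E$, the number $\langle v_t,h\rangle$ is a convex combination of the ratios $h_i/y_i$, $i\in N$. Hence $B_T\preceq TA_0$. Let $\mu\le T$ be the smallest eigenvalue of $B_T$ relative to $A_0$. Then
$$\log\frac{\det A_T}{\det A_0}\le(p-1)\log(1+T)+\log(1+\mu).\tag{9}$$
If $\mu\le1$, the lemma follows from (8) and (9), since $\epsilon\log T=1$ and $\sigma\le1$. So assume $\mu>1$.

*Step 3: the size of the negative term.* Fix $0\le t<T$ and consider
$$\Psi=L_t+L_T/\mu .$$
This function equals $(t+T/\mu)\,\ell_P$ for a distribution $P$ on $\{x_1,\dots,x_T\}$. Since $B_T/\mu\succeq A_0$, its Hessian on $Q$ is at least $(1-O(\epsilon))A_t$.

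Let $z$ minimize $\Psi$ on $Q$. By (6), $\Psi(u)-\Psi(z)\le2\Gamma$, so strong convexity gives $A_0[u-z]=O(\log T)$. With (4), this places $z$ in the relative interior of $Q$. The gradient of $\ell_P$ thus vanishes at $z$, and its Hessian there satisfies
$$C\succeq\frac{1-O(\epsilon)}{t+T/\mu}\,A_t .$$
The hypothesis $\|a\|^2_{C^{-1}}\ge\sigma$ now yields $\|a\|^2_{A_t^{-1}}\ge(1-O(\epsilon))\,\sigma/(t+T/\mu)$. Summing over $t$,
$$\sum_{t=0}^{T-1}\|a\|^2_{A_t^{-1}}\ge(1-O(\epsilon))\,\sigma\log(1+\mu).$$
Substituting this and (9) into (8) bounds the left side of (8) by
$$\frac{p-1}2\log(1+T)+\frac{1-\sigma}2\log(1+\mu)+O(1).$$
Since $\mu\le T$, the lemma follows. ∎

**Theorem 1.** *Let $r$ be a polyhedral penalty, let $\mathcal X\subseteq\mathbb R^n_{\ge0}\setminus\{0\}$ span $\mathbb R^n$, and let $\kappa=\kappa(r,\mathcal X)$ be as in (2). Then*
$$V_T(r,\mathcal X)=\Big(\frac\kappa2+o(1)\Big)\log T\qquad(T\to\infty).$$
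*Moreover TEP, which is given $r$ and $T$ but not $\mathcal X$, has regret at most $\frac\kappa2\log T+O(\log\log T)$ on every sequence from $\mathcal X$. The implied constant depends only on $n$ and $r$.*

*Proof. Upper bound.* Fix a sequence from $\mathcal X$, with empirical distribution $\hat P$, and fix any law $P'$. For $0<\delta<1$, the mixture $P_0=(1-\delta)\hat P+\delta P'$ is a law whose support contains every $x_t$. For any strictly positive $w\in\Delta$,
$$\ell_{\hat P}(u_{P_0})\le\ell_{\hat P}(w)+\frac{\delta}{1-\delta}\Big(\ell_{P'}(w)-\min_\Delta\ell_{P'}\Big).$$
Choosing $w$ nearly optimal and then $\delta$ small, we obtain $L_T(u_{P_0})\le\min_\Delta L_T+1$.

Let $F=F_{P_0}$ and $u=(1-\frac1T)u_{P_0}+\frac1Tc_F$. By (5), $L_T(u)\le\min_\Delta L_T+O(1)$. By Lemma 3 we may assume (6). There are three cases.

- If $\dim F=0$, a local strategy plays $u$ itself.
- If $1\le\dim F<m$, apply Lemma 5 with $\sigma=0$, and note that $\dim F\le m-1<\kappa$.
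- If $\dim F=m\ge1$, Lemma 4(ii) lets us apply Lemma 5 with $\sigma=m-\kappa$.

In each case some local strategy has regret at most $\frac\kappa2\log T+O(1)$. Its prior weight is $(\log T)^{-O(1)}$, so Lemma 2 gives the upper bound.

*Lower bound.* Take a law $P_0$ with support $Z$ and a large integer $t_0$. Generate the market by a Pólya urn: draw $x_t\sim P_{t-1}$ and set
$$P_t=P_{t-1}+\frac{\delta_{x_t}-P_{t-1}}{t_0+t},$$
where $\delta_x$ is the point mass at $x$. Then $(P_t)$ is a martingale, and $(t_0+T)\ell_{P_T}=t_0\ell_{P_0}+L_T$.

Let $H(P)=\min_\Delta\ell_P$, a concave function. Evaluating $L_T$ at $u_{P_T}$ gives
$$\min_\Delta L_T\le(t_0+T)H(P_T)-t_0H(P_0).$$
Any player has conditional expected loss at least $H(P_{t-1})$ on day $t$. Writing the right side above as a telescoping sum, we get
$$V_T\ge\sum_{t=1}^T(t_0+t)\,\mathbb E\big[H(P_{t-1})-H(P_t)\big].\tag{10}$$
By Jensen's inequality each term is nonnegative, even conditionally on the past. This settles the case $m=0$, where $\kappa=0$.

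Let $m\ge1$, fix $\kappa'\in(m-1,\kappa)$, and choose $P_0$ with $\kappa_{P_0}>\kappa'$. Its cell has dimension $m$. By Lemma 4(i) and the implicit function theorem, $u_P$ and $H(P)$ are smooth near $P_0$. Put $v_x=x/\langle x,u_P\rangle$. Differentiating the stationarity condition shows that, for a signed measure $\xi$ on $Z$ of total mass zero,
$$\nabla^2H(P)[\xi]=-\Big\|\sum_x\xi_xv_x\Big\|^2_{C_P^{-1}} .$$
On $E$ we have $\mathbb E_Pv_x=a$ and $\mathbb E_Pv_xv_x^\top=C_P$. Therefore
$$-\mathbb E_{x\sim P}\,\nabla^2H(P)[\delta_x-P]=\mathbb E_P\|v_x-a\|^2_{C_P^{-1}}=m-\sigma_P=\kappa_P .$$

Choose $\rho>0$ so that $H$ is smooth and $\kappa_P\ge\kappa'$ on a neighborhood of the closed Euclidean ball of radius $2\rho$ about $P_0$. Take $t_0\ge2/\rho$. Whenever $\|P_{t-1}-P_0\|\le\rho$, Taylor's formula shows that the conditional value of the $t$-th term of (10) is at least
$$\frac{\kappa'}{2(t_0+t)}-\frac{c}{(t_0+t)^2},$$
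where $c$ does not depend on $t$, $t_0$ or $T$. By orthogonality of martingale increments, $\mathbb E\|P_t-P_0\|^2\le\sum_{j\ge1}2(t_0+j)^{-2}\le2/t_0$. So this event has probability at least $1-2/(t_0\rho^2)$, and
$$\liminf_{T\to\infty}\frac{V_T}{\log T}\ge\frac{\kappa'}2\Big(1-\frac2{t_0\rho^2}\Big).$$
Let $t_0\to\infty$ and then $\kappa'\to\kappa$. ∎

### 2.2 The Coefficient for Sector Exposure

For $1\le s\le k-1$ define the thresholds
$$\lambda_s=\Big(\frac1k+\frac bs\Big)^{-1},$$
which are nondecreasing in $s$.

**Theorem 2.** *Consider a partition into $k\ge2$ sectors, and let $\lambda>0$, $b\ge0$ and $\kappa=\kappa(r_\lambda,\mathcal X_b)$. If $\lambda\ge\lambda_{k-1}$, then $\kappa=n-k$. Otherwise let $s$ be the least index with $\lambda<\lambda_s$, and put*
$$\nu=\frac\lambda s,\qquad\phi(\omega)=\frac{\nu^2(b+\omega)(b+1-\omega)}{1+\nu-2\nu\omega}.$$
*Then*
$$\kappa=\begin{cases}n-s-\min\{\phi(s/k),\ \phi(1)\}, & \nu(1+b)<1,\\ n-s-\phi(s/k), & \nu(1+b)\ge1 .\end{cases}$$

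*Proof.* Call the sectors of largest weight in a portfolio $u$ its *top sectors*, and let $W$ be that weight. Put $g=\mathbb E_P[x/\langle x,u\rangle]$, so that $\langle g,u\rangle=1$. By the Karush–Kuhn–Tucker conditions, $u$ minimizes $\ell_P$ if and only if some probability vector $\beta$ supported on the top sectors satisfies
$$g_i\le1-\lambda W+\lambda\beta_j\quad(i\in G_j),\qquad\text{with equality when }u_i>0.\tag{11}$$
The constant $1-\lambda W$ is forced by $\langle g,u\rangle=1$.

If $P$ is a law, then $g$ is a positive combination of spanning vectors of the cone $\mathcal X_b$. It thus lies in the interior of the cone:
$$b\,g_i<(1+b)\,g_{i'}\qquad\text{for all }i,i'.\tag{12}$$
Conversely, let $u$ be strictly positive, and let $g$ satisfy (12) and $\langle g,u\rangle=1$. Then $g=\sum_x\gamma_xx$ with positive coefficients on a finite spanning subset of $\mathcal X_b$, and $P(x)=\gamma_x\langle x,u\rangle$ is a law that produces $g$.

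*Step 1: which cells occur.* A cell with support $N$ and $s'$ top sectors has dimension $|N|-s'$. Suppose $u_P$ has $s'<k$ top sectors. By (11), an asset outside them has $g_{i'}\le1-\lambda W$, and some asset held inside them has $g_i\ge1-\lambda W+\lambda/s'$. Then (12) gives
$$\lambda\,(W+b/s')<1 .\tag{13}$$
Since $W>1/k$, it follows that $\lambda<\lambda_{s'}$.

If $\lambda\ge\lambda_{k-1}$, all sectors are therefore tied at every $u_P$, and $\kappa\le n-k$. A strictly positive $u$ with equal sector weights satisfies (11) and (12) with $g=\mathbf 1$ and uniform $\beta$. The penalty is constant on its cell, so $\sigma_P=0$ and $\kappa=n-k$.

Now let $\lambda<\lambda_{k-1}$. Every $u_P$ has at least $s$ top sectors. So $\dim F_P\le n-s$, with equality exactly when $u_P$ is strictly positive and has $s$ top sectors. In that case let $U$ be the union of the top sectors and $\omega=u_P(U)$. By (13), $\omega$ lies in the nonempty interval
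$$J=\{\omega\in(s/k,1):\ \nu(b+\omega)<1\}.$$

*Step 2: for such laws, $\sigma_P\ge\phi(\omega)$.* Write $u_P=\omega u^++(1-\omega)u^-$, with portfolios $u^+$ and $u^-$ supported on $U$ and on its complement. The direction $h=u^+-u^-$ is free, and $\mathbb E_PY_h=\nu$ by (3).

The numbers $\langle x,u^\pm\rangle$ are averages of coordinates of $x$, so $b\langle x,u^\pm\rangle\le(1+b)\langle x,u^\mp\rangle$. These two inequalities are equivalent to
$$-\frac1{b+1-\omega}\le Y_h\le\frac1{b+\omega}.$$
Taking the expectation of $\big(\frac1{b+\omega}-Y_h\big)\big(Y_h+\frac1{b+1-\omega}\big)\ge0$ gives
$$\mathbb E_PY_h^2\le\frac{1+\nu-2\nu\omega}{(b+\omega)(b+1-\omega)}=\frac{\nu^2}{\phi(\omega)} .\tag{14}$$
Hence $\sigma_P\ge\nu^2/\mathbb E_PY_h^2\ge\phi(\omega)$.

*Step 3: this bound is approached for every $\omega\in J$.* Let $U$ be a union of $s$ sectors. Take a strictly positive $u$ that gives weight $\omega/s$ to each of them and weight $(1-\omega)/(k-s)<\omega/s$ to each other sector. The vector $g=(1-\nu\omega)\mathbf 1+\nu\mathbf 1_U$ satisfies $\langle g,u\rangle=1$, (11) and (12). So some law $P_1$ produces $g$.

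Next put $x^+=b\mathbf 1+\mathbf 1_U$ and $x^-=b\mathbf 1+\mathbf 1_{U^c}$, both in $\mathcal X_b$. Then
$$g=(\gamma+\nu)x^++\gamma x^-,\qquad\gamma=\frac{1-\nu(b+\omega)}{1+2b}>0 .$$
So $g$ is also produced by a distribution $P_2$ on $\{x^+,x^-\}$. Under $P_2$, the variable $Y_h$ of Step 2 has mean $\nu$ and takes only its two extreme values, so (14) is an equality.

For every free direction $h'$ we have $\langle a,h'\rangle=\nu\,h'(U)$, and $Y_{h'}=h'(U)\,Y_h$ at $x^\pm$. Hence $\mathbb E_{P_2}Y_{h'}^2=\langle a,h'\rangle^2/\phi(\omega)$. For $0<\delta<1$, the law $P=\delta P_1+(1-\delta)P_2$ therefore has $u_P=u$ and $\sigma_P\le\phi(\omega)/(1-\delta)$.

It follows that $m=n-s$. Cells of smaller dimension do not affect the supremum in (2), so $\kappa=n-s-\inf_J\phi$.

*Step 4: the infimum.* On $J$, $\phi$ is a positive concave function divided by a positive affine one. It is thus quasi-concave, and its infimum is the smaller of its two endpoint limits.

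If $\nu(1+b)<1$, the endpoints are $s/k$ and $1$. Otherwise the right endpoint is $1/\nu-b$. The identity
$$1-\phi(\omega)=\frac{(1-\nu(b+\omega))\,(1+\nu(b+1-\omega))}{1+\nu-2\nu\omega}$$
shows that $\phi<1$ on $J$, and that $\phi\to1$ at the right endpoint unless the denominator vanishes there. That happens only for $b=0$ and $\nu=1$, where $\phi(\omega)=\omega/2$. In either case the infimum is $\phi(s/k)$. ∎

**Corollary 1.** *For a partition into $k\ge2$ sectors and unrestricted relative prices, $V_T(r_\lambda,\mathcal X_0)=(\kappa/2+o(1))\log T$ with $\kappa$ given by (1).*

*Proof.* For $b=0$ all thresholds equal $k$. For $\lambda<k$ we have $s=1$ and $\phi(1/k)=\frac{(k-1)\lambda^2}{k(k+(k-2)\lambda)}$. For $\lambda<1$ we also have $\phi(1)=0$. Now apply Theorems 1 and 2. ∎

## 3 Numerical Examples

The values in this section are evaluations of Theorem 2, not simulations.

The smallest example can be checked by hand. Take two assets in separate sectors, $\lambda=1$, and a horse race in which the first asset wins with probability $p\in(3/4,1)$. The optimal weight $w\in(1/2,1)$ solves $p=w(2-w)$, and $H'(p)=\log\frac{1-w}{w}$. This gives
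$$\kappa_P=-p(1-p)H''(p)=1-w/2,$$
whose supremum is $3/4$, in agreement with (1). The minimax regret is thus asymptotically $\frac38\log T$ at $\lambda=1$, although it is asymptotically $\frac12\log T$ for every $\lambda<1$.

Table 1 uses the ensemble size from the experiments of Uziel and El-Yaniv [2016], namely three base algorithms in each of four sectors.

**Table 1.** The coefficient $\kappa$ for $n=12$ and $k=4$, rounded to three decimals.

| Largest ratio of daily relative prices | $\lambda=0.1$ | $0.3$ | $0.5$ | $1$ | $2$ | $4$ |
|---|---|---|---|---|---|---|
| unrestricted ($b=0$) | 11 | 11 | 11 | 10.875 | 10.625 | 8 |
| 2 ($b=1$) | 10.979 | 10.829 | 10.563 | 9.438 | 8 | 8 |
| 1.25 ($b=4$) | 10.808 | 9.544 | 8.388 | 8 | 8 | 8 |

For $b>0$, every positive $\lambda$ lowers the coefficient below $n-1$. The thresholds $\lambda_1<\dots<\lambda_{k-1}$ are distinct, and each forces one more sector into the tie. At $b=0$ they merge at $\lambda=k$, which accounts for the drop from $n-2$ to $n-k$ in (1).

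## 4 Conclusions

We determined the leading term of the minimax regret of portfolio selection under any polyhedral penalty, and computed it explicitly for disjoint sectors. A penalty affects the coefficient in two ways. Its kinks remove whole directions from the problem. Its slope along the remaining directions removes a further fraction $S^2/(1+S^2)$ of one direction, where $S$ is the Sharpe ratio of the best free trade that the optimal investor declines.

The results are asymptotic in $T$, with $n$ and $r$ fixed. Since $V_T$ is continuous in $\lambda$ for each $T$, the convergence cannot be uniform near the jumps of $\kappa$. The residual Sharpe ratio describes the comparator and gives no guarantee on the player's own Sharpe ratio. TEP maintains $T^{O(n)}$ strategies and is not meant for practical use. We leave open whether an efficient procedure attains the same coefficient, what the second-order term is, and what replaces (2) for penalties that are not polyhedral.
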